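\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,bm}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}
\newtheorem{assumption}{Assumption}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bar{\alpha}}

\title{Convergence Without Stability for a Class of Preconditioned Parallel-in-time Iterative Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block $\alpha$-circulant preconditioned iteration for $y'+Ay=g$ is known to converge robustly if the time-integrator is stable. We ask what it can compute if the integrator is unstable. We let the parameter run through $J$ equally spaced points of a circle, and compare the output with the exact solution instead of the time-stepping solution. The matrix $A\in\C^{m\times m}$ is assumed diagonalizable with spectrum in the closed right half-plane, errors are measured in its eigenvector basis, and the solution is assumed smooth. For a Runge--Kutta method of order $p$ (nondegenerate if $g\ne0$), zero initial guess and all but finitely many radii up to $1/4$, the output tends as $J\to\infty$ to an approximation of order $p$, with no step size restriction. For an irreducible linear multistep method with suitable starting data, order $p$ is guaranteed if and only if the first characteristic polynomial has no root of multiplicity three or more on the unit circle. Roots outside the circle are harmless. This covers the BDF methods of every order and the $r$-step methods of order $2r$, also for wave equations. If the radius and phase are random, $J=O(\log(m/\Delta t))$ iterations give these orders in expectation. For the explicit Euler method we show that no parameters chosen from a fixed annulus independently of $A$ can avoid the term $\log m$.
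\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the parallel-in-time (PinT) solution of
\begin{equation}\label{ode}
y'+Ay=g,\quad 0\le t\le T,\qquad A\in\C^{m\times m},
\end{equation}
where $y(0)$ is given and
$$
A=VD_AV^{-1},\quad D_A\ \text{diagonal},\qquad \sigma(A)\subset\C^+=\{z:\Re z\ge0\}.
$$
Typical examples are semi-discrete diffusion equations, with real spectrum, and wave and Schr\"odinger equations, with imaginary spectrum. For a vector $v$, and for a function $v(t)$ on $[0,T]$ or on a set of time levels, we use the norms
$$
\|v\|=\|V^{-1}v\|_2,\qquad
\tn{v}=\Big(\sum_{i=1}^m\max_t\big|(V^{-1}v(t))_i\big|^2\Big)^{1/2}.
$$
For normal $A$ and unitary $V$, the first is the Euclidean norm. The second is at least $\max_t\|v(t)\|$, and for smooth $v$ it is at most $\|v(0)\|+\int_0^T\|v'\|\,dt$.

Diagonalization in time goes back to Maday and R{\o}nquist \cite{MR08}. Its iterative form was developed in \cite{MPW18,GW19}; see \cite{GWZ25} for a survey. We recall it for a one-step method
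\begin{equation}\label{onestep}
y_{n+1}=\mathcal R(\Delta tA)y_n+\eta_n,\qquad n=0,\dots,N-1,
\end{equation}
with $y_0=y(0)$, $N\ge2$, $\Delta t=T/N$ and $t_n=n\Delta t$. Let
$$
C(\alpha)=\begin{bmatrix}0&&&\alpha\\1&0&&\\&\ddots&\ddots&\\&&1&0\end{bmatrix}\in\C^{N\times N},\qquad B=C(0).
$$
The equations \eqref{onestep} form an all-at-once system $\mathcal K\bm u=\bm f$. Its matrix and its block $\alpha$-circulant preconditioner are
$$
\mathcal K=I-B\otimes\mathcal R(\Delta tA),\qquad
\mathcal P_\alpha=I-C(\alpha)\otimes\mathcal R(\Delta tA).
$$
A scaled Fourier transform splits a system with $\mathcal P_\alpha$ into $N$ independent spatial problems. The preconditioned iteration is
\begin{equation}\label{iter}
\bm u^{k+1}=\bm u^k+\mathcal P_{\alpha_k}^{-1}(\bm f-\mathcal K\bm u^k),\qquad k=0,1,\dots.
\end{equation}

For a constant parameter $\alpha_k=\alpha$, Wu, Zhou and Zhou \cite{WZZ21} showed that stability implies robust convergence. The contraction factor is at most $\alpha/(1-\alpha)$ if $|\mathcal R(\Delta t\lambda)|\le1$ on $\sigma(A)$, and at most $c\alpha/(1-c\alpha)$ for multistep methods satisfying the root condition. Spectral bounds under stability assumptions are given in \cite{WZZ22,GWZ25}, and BDF methods up to order six for parabolic problems are treated in \cite{WZ21}. The recent GMRES theory in \cite{LLH26} applies to every nonsingular block triangular Toeplitz system, but its admissible $|\alpha|$ is at most $|\mathcal R(\Delta t\lambda)|^{-N}$. All these results concern convergence to $\mathcal K^{-1}\bm f$. For an unstable integrator this vector is in general of no use.

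We therefore ask: \textit{can the iteration \eqref{iter} solve the differential equation even when the time-integrator cannot?} With a constant parameter, any limit of \eqref{iter} solves $\mathcal K\bm u=\bm f$, so nothing is gained in the limit. The situation changes if the parameter rotates:
\begin{equation}\label{rot}
\alpha_k=\alpha\,e^{2\pi{\rm i}k/J},\qquad k=0,\dots,J-1.
\end{equation}
We write $\bm u^J$ for the output of this cycle and $\bm y=(y(t_n))_{n=1}^N$ for the exact values. The order of the parameters within a cycle does not matter. Hence $\bm u^1,\bm u^2,\bm u^4,\dots$ are iterates of a single run with parameters $\alpha,-\alpha,{\rm i}\alpha,-{\rm i}\alpha,\dots$.

Fix $\ba\in(0,1/4]$ and put
$$
\mathbb A=\{\alpha\in\C:\ba/e\le|\alpha|\le\ba\},\qquad \ell_m=1+\log m.
$$
We call $\alpha$ \textit{random} if $\alpha=\ba e^{-\xi+{\rm i}\theta}$, where $\xi$ and $\theta$ are independent and uniform on $[0,1]$ and $[0,2\pi)$.

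Consider a Runge--Kutta (RK) method of order $p$, stable or not, which satisfies a mild nondegeneracy condition if $g\ne0$. For $\bm u^0=0$ and random $\alpha$ we prove (Theorem \ref{thm:single})
\begin{equation}\label{main1}
\E\tn{\bm u^J-\bm y}\le2\ba^J\|y(T)\|+\frac{cT}{\ba}\Big(1+\sqrt{\ell_m/J}\Big)\Delta t^p\sum_{j=0}^{p+1}\tn{A^{p+1-j}y^{(j)}},
\end{equation}
where $c$ depends only on the method. No relation between $\Delta t$ and $\sigma(A)$ is required. The limit $J\to\infty$ exists for all but finitely many $|\alpha|$ and satisfies the corresponding deterministic bound. For the explicit Euler method, the factor $\sqrt{\ell_m/J}$ cannot be improved by any choice of parameters in $\mathbb A$ that is independent of $A$ (Theorem \ref{thm:lower}).

For an irreducible linear multistep method of order $p$, a smooth solution and suitable starting data, we prove a bound of the same form (Theorem \ref{thm:multi}). If $\mu_0$ is the largest multiplicity of a root \textit{on} the unit circle of the first characteristic polynomial, then the order is
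\begin{equation}\label{main2}
\min\{p,\ p+2-\mu_0\},
\end{equation}
and the reduction for $\mu_0\ge3$ really occurs. Roots outside the circle play no role. Thus neither of Dahlquist's barriers \cite{D56,D63} limits the methods that can be used in \eqref{iter}--\eqref{rot}.

Several ingredients have precedents. Kressner, Massei and Zhu \cite{KMZ23} combine the vectors $\mathcal P_{\alpha_k}^{-1}\bm f$ at the points \eqref{rot} to approximate $\mathcal K^{-1}\bm f$ by interpolation. By Lemma \ref{lem:cycle}, the mean of these vectors is $\bm u^J$ when $\bm u^0=0$. Our results therefore also describe that method when the circle encloses poles of $\alpha\mapsto\mathcal P_\alpha^{-1}\bm f$, so that the interpolation argument no longer applies. Real parameters that vary with $k$ are used in \cite{CSF23} to control roundoff. The filter $1/(1-x^J)$ is familiar from spectral dichotomy \cite{BDG97} and from the trapezoidal rule \cite{TW14}. Coupling the two ends of the time interval is a known regularization of ill-posed evolution problems \cite{CO94}.

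The closest earlier way around the Dahlquist barriers is that of boundary value methods \cite{BT98}, which use the idea of solving an unstable recurrence as a boundary value problem \cite{O67}. There one prescribes $k_1$ initial and $k_2$ final conditions, and assumes that the roots split accordingly for every eigenvalue. Here no splitting is assumed. The iteration finds one for each eigenvalue, without knowledge of the spectrum.

In Section \ref{sec2} we derive a formula for $\bm u^J$, prove \eqref{main1} and examine its sharpness. Section \ref{sec3} treats multistep methods and proves \eqref{main2}. Section \ref{sec4} discusses the limitations of the results.

\section{Convergence of iteration \eqref{iter} for one-step methods}\label{sec2}
Consider an $s$-stage RK method with matrix $\Theta$, weights $b$ and nodes $(c_1,\dots,c_s)^\top=\Theta\bm1$. It has the form \eqref{onestep} with
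$$
(Q_1(z),\dots,Q_s(z))=b^\top(I+z\Theta)^{-1},\qquad \mathcal R(z)=1-z\sum_{i=1}^sQ_i(z),
$$
and $\eta_n=\Delta t\sum_iQ_i(\Delta tA)g(t_n+c_i\Delta t)$.

\begin{assumption}\label{ass1}
The matrix $A$ is diagonalizable with $\sigma(A)\subset\C^+$. The RK method has classical order $p\ge1$ and nodes in $[0,1]$, and $I+\Delta t\lambda\Theta$ is invertible for $\lambda\in\sigma(A)$. Unless $g=0$, there is a constant $c$ such that
\begin{equation}\label{nondeg}
|Q_i(z)|\le c\,(1+|\mathcal R(z)|),\qquad i=1,\dots,s,
\end{equation}
at all $z\in\C^+$ where these functions are defined.
\end{assumption}

Condition \eqref{nondeg} is not a stability condition. It holds whenever the rational function $\mathcal R$ has the full degree $s$. Indeed, let $D(z)=\det(I+z\Theta)$. Then $D$ and $D\mathcal R$ are coprime polynomials, one of which has degree $s$, so $|D|+|D\mathcal R|\ge c(1+|z|)^s$. On the other hand, $DQ_i$ is a polynomial of degree less than $s$. Explicit Euler and the classical fourth-order method are examples.

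In the eigenvector basis, \eqref{iter} splits into $m$ scalar problems, which we call modes. The first lemma describes one cycle for one mode, in a form that also covers multistep methods. Throughout, $L=NJ$, and the $L$ solutions of $\zeta^L=\alpha^J$ are called the \textit{sample points}.

\begin{lemma}\label{lem:cycle}
Let $\chi(\zeta)=\sum_{j=0}^r\chi_j\zeta^j$, $r<N$, be nonzero at the sample points. Put $K=\chi(B)$, $P_\alpha=\chi(C(\alpha))$ and
\begin{equation}\label{green}
G(d)=\frac1L\sum_{\zeta^L=\alpha^J}\frac{\zeta^{-d}}{\chi(\zeta)}\quad(d\in\mathbb Z),\qquad
\bm G=[G(n-l)]_{n,l=1}^N.
\end{equation}
Then $\bm G=\frac1J\sum_kP_{\alpha_k}^{-1}$, and the cycle \eqref{iter}--\eqref{rot} for $Ku=f$ gives $u^J=u^0+\bm G(f-Ku^0)$. Consequently, for every $Y\in\C^N$,
\begin{equation}\label{errrep}
u^J-Y=\bm G(f-KY)+(I-\bm GK)(u^0-Y).
\end{equation}
Moreover, for every $v\in\C^N$,
\begin{equation}\label{tail}
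((I-\bm GK)v)_n=\sum_{l=N+1}^{N+r}G(n-l)\sum_{j=l-N}^r\chi_jv_{l-j}.
\end{equation}
\end{lemma}

\begin{proof}
If $\zeta^N=\alpha_k$, then $(\zeta^{-n})_{n=1}^N$ is an eigenvector of $C(\alpha_k)$ with eigenvalue $\zeta$. Hence $P_{\alpha_k}$ is invertible and
$$
(P_{\alpha_k}^{-1})_{nl}=\frac1N\sum_{\zeta^N=\alpha_k}\frac{\zeta^{l-n}}{\chi(\zeta)}.
$$
The mean over $k$ is $G(n-l)$.

Since $C(\alpha)^j=B^j+\alpha(B^\top)^{N-j}$ for $1\le j<N$, we have $P_\alpha=K+\alpha U$ with $U$ independent of $\alpha$. Suppose first that $K$ is invertible and let $X=-K^{-1}U$. Then $P_{\alpha_k}^{-1}K=(I-\alpha_kX)^{-1}$. Substituting $X$ into the rational identity
$$
\prod_{k=0}^{J-1}\frac{-\alpha_kw}{1-\alpha_kw}=\frac{-(\alpha w)^J}{1-(\alpha w)^J}
=1-\frac1J\sum_{k=0}^{J-1}\frac1{1-\alpha_kw}
$$
gives $\prod_k(I-P_{\alpha_k}^{-1}K)=I-\bm GK$, for any order of the factors. Applying this to $u^0-K^{-1}f$ yields the formula for $u^J$. For singular $K$ the formula follows by continuity in $\chi_0$. Equation \eqref{errrep} is a rearrangement of it.

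Finally, let $*$ denote convolution on $\mathbb Z$, identify $\chi$ with its coefficient sequence, and extend $v$ by zero. For $|d|<L$, the number $(G*\chi)(d)=L^{-1}\sum\zeta^{-d}$ equals $1$ if $d=0$ and $0$ otherwise. Thus
$$
v_n=\sum_{l=1}^{N+r}G(n-l)(\chi*v)_l,\qquad 1\le n\le N.
$$
The terms with $l\le N$ add up to $(\bm GKv)_n$, which proves \eqref{tail}.
\end{proof}

A mode with growth factor $w$ over $[0,T]$ is resonant if $(\alpha w)^J$ is close to $1$. We measure this by
$$
h(x)=\frac{\min\{1,|x|\}}{|1-x|}.
$$
By the triangle inequality,
\begin{equation}\label{hprop}
\frac{\max\{1,|x|\}}{|1-x|}\le1+h(x).
\end{equation}
Also, $h((\alpha w)^J)\to0$ as $J\to\infty$ whenever $|\alpha w|\ne1$. For finite $J$, resonance is weak on average.

\begin{lemma}\label{lem:random}
Let $\alpha$ be random. For all $w_1,\dots,w_m\in\C$ and $\gamma_1,\dots,\gamma_m\ge0$,
$$
\E\Big(\sum_{i=1}^m\gamma_i^2\,h\big((\alpha w_i)^J\big)^2\Big)^{1/2}\le12\sqrt{\ell_m/J}\ \|\gamma\|_2.
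$$
\end{lemma}

\begin{proof}
Let $x=e^{t+{\rm i}\phi}$ with $|\phi|\le\pi$, and put $\psi=2\phi/\pi$. We have
$$
|1-x|^2=4e^t\big(\sinh^2(t/2)+\sin^2(\phi/2)\big)\ge e^t(t^2+\psi^2),
$$
and hence $h(x)\le e^{-|t|/2}(t^2+\psi^2)^{-1/2}$. If $x=(\alpha w)^J$ with $w\neq0$, then $t$ is uniform on an interval of length $J$, and $\psi$ is independent of $t$ and uniform on $[-2,2]$. For $1\le q<2$, splitting the integral at $t^2+\psi^2=1$ gives
$$
\E\,h(x)^q\le\frac1{4J}\int_{\mathbb R}\int_{-2}^2\frac{e^{-|t|/2}\,d\psi\,dt}{(t^2+\psi^2)^{q/2}}
\le\frac1{4J}\Big(\frac{2\pi}{2-q}+16\Big)\le\frac6{J(2-q)}.
$$
For $w=0$ this bound is trivial. Take $q=2-1/\ell_m$, so that $0<1/q-1/2\le1/(2\ell_m)$. We use $\|\cdot\|_2\le\|\cdot\|_q\le m^{1/q-1/2}\|\cdot\|_2$ on $\mathbb R^m$ and Jensen's inequality. The expectation in the lemma is then at most
$$
(6\ell_m/J)^{1/q}\|\gamma\|_q\le6\sqrt{\ell_m/J}\,(m\ell_m)^{1/(2\ell_m)}\|\gamma\|_2.
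$$
It remains to note that $(m\ell_m)^{1/(2\ell_m)}\le e^{1/2+1/(2e)}<2$.
\end{proof}

The next lemma takes the place of stability. It holds however large $|R|$ is.

\begin{lemma}\label{lem:one}
Let $\chi(\zeta)=1-R\zeta$ with $R\in\C$, let $0<|\alpha|\le1/4$, and suppose that $x=(\alpha R^N)^J\ne1$. Then
\begin{equation}\label{G1}
G(d)=\frac{R^d}{1-x}\quad(0\le d<L),\qquad G(d)=\frac{\alpha^JR^{L+d}}{1-x}\quad(-L\le d<0),
\end{equation}
and
\begin{equation}\label{G1bound}
\max\{1,|R|\}\,|G(d)|\le\frac{1+h(x)}{|\alpha|},\qquad|d|<N.
\end{equation}
With $\kappa=N\max\{0,|R|-1\}$, the numbers $F_n=\alpha^JR^{L+n-N}/(1-x)$ satisfy
\begin{equation}\label{Fbound}
|F_n|\le2|\alpha|^J+2(1+h(x))\min\{1,\kappa\},\qquad1\le n\le N.
\end{equation}
\end{lemma}

\begin{proof}
At the sample points, $(1-R\zeta)^{-1}=(1-x)^{-1}\sum_{j=0}^{L-1}(R\zeta)^j$. Inserting this into \eqref{green} gives \eqref{G1}.

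The left side of \eqref{G1bound}, multiplied by $|1-x|$, is at most $1$ if $|R|\le1$. If $|R|>1$, it is at most $|x|$ for $d<0$, and at most $|R|^N=|x|^{1/J}/|\alpha|$ for $d\ge0$. All three bounds are at most $\max\{1,|x|\}/|\alpha|$, so \eqref{G1bound} follows from \eqref{hprop}.

Let $W=\max\{1,|R|\}^N\le e^\kappa$. Then
$$
|F_n|\le\frac{(|\alpha|W)^J}{|1-x|}\le1+h(x),
$$
which proves \eqref{Fbound} for $\kappa\ge1/2$. If $\kappa<1/2$, then $W\le1+2\kappa\le2$ and $|x|\le1/2$. Since $t^J$ is $1$-Lipschitz on $[0,1/2]$, we obtain $|F_n|\le2(|\alpha|W)^J\le2|\alpha|^J+\kappa$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:single}
Let Assumption \ref{ass1} hold, let $y\in C^{p+1}[0,T]$ and $\bm u^0=0$, and put
$$
M=\sum_{j=0}^{p+1}\tn{A^{p+1-j}y^{(j)}}.
$$
There is a constant $c$, depending only on the RK method, with the following properties.

{\rm(a)} If $0<|\alpha|\le1/4$ and $|\alpha||\mathcal R(\Delta t\lambda)|^N\ne1$ for all $\lambda\in\sigma(A)$, then $\bm u^\infty=\lim_{J\to\infty}\bm u^J$ exists and
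$$
\tn{\bm u^\infty-\bm y}\le\frac{cT}{|\alpha|}\,\Delta t^pM.
$$

{\rm(b)} If $\alpha$ is random, then for every $J\ge1$ the cycle is almost surely well defined, and
$$
\E\tn{\bm u^J-\bm y}\le2\ba^J\|y(T)\|+\frac{cT}{\ba}\Big(1+\sqrt{\ell_m/J}\Big)\Delta t^pM.
$$
\end{theorem}

\begin{proof}
Fix a mode with eigenvalue $\lambda$, and denote its component of the solution again by $y$. Put $z=\Delta t\lambda$, $R=\mathcal R(z)$, $Y_n=y(t_n)$ and
$$
M_\lambda=\sum_{j=0}^{p+1}|\lambda|^{p+1-j}\max_{[0,T]}|y^{(j)}|.
$$
We first show that the defect $\delta=f-KY$ satisfies
\begin{equation}\label{local}
|\delta_n|\le c\max\{1,|R|\}\,\Delta t^{p+1}M_\lambda.
\end{equation}
Since $g=y'+\lambda y$, we have $\delta_n=-\mathcal D_z[\varphi]$, where $\varphi(\tau)=y(t_{n-1}+\tau\Delta t)$ and
$$
\mathcal D_z[\varphi]=\varphi(1)-\mathcal R(z)\varphi(0)-\sum_{i=1}^sQ_i(z)\big(\varphi'(c_i)+z\varphi(c_i)\big).
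$$
Choose $z_0>0$ such that $I+z\Theta$ is invertible for $|z|\le z_0$. For the problem with $\lambda=1$ and solution $t^j$, the error of the first step is $\Delta t^j\mathcal D_{\Delta t}[\tau^j]$, and this is $O(\Delta t^{p+1})$. By analyticity,
$$
|\mathcal D_z[\tau^j]|\le c|z|^{p+1-j},\qquad|z|\le z_0,\quad0\le j\le p.
$$
Expand $\varphi$ about $0$ to degree $p$. The remainder and its derivative are bounded by $\Delta t^{p+1}\max|y^{(p+1)}|$, so \eqref{local} holds for $|z|\le z_0$.

For $|z|>z_0$, the sum in $\mathcal D_z[\varphi]$ vanishes if $g=0$, and otherwise we use \eqref{nondeg}. In both cases
$$
|\delta_n|\le c\max\{1,|R|\}\big(|z|\max|y|+\Delta t\max|y'|\big).
$$
Multiplying the right side by $(|z|/z_0)^p\ge1$ gives \eqref{local}.

Next, $|R|\le|e^{-z}|+c|z|^{p+1}\le1+c|z|^{p+1}$ for $|z|\le z_0$. Hence $\min\{1,\kappa\}\le cN|z|^{p+1}$, and this last inequality is trivial for $|z|>z_0$. By \eqref{errrep}, \eqref{tail} and \eqref{G1},
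$$
u_n^J-y(t_n)=\sum_{l=1}^NG(n-l)\delta_l+F_n\,y(T).
$$
Lemma \ref{lem:one} and \eqref{local} now yield
\begin{equation}\label{mode1}
\max_n|u^J_n-y(t_n)|\le2|\alpha|^J|y(T)|+\frac{cT}{|\alpha|}\Big(1+h\big((\alpha R^N)^J\big)\Big)\Delta t^pM_\lambda.
\end{equation}
The vector of the $m$ numbers $M_\lambda$ has Euclidean norm at most $M$. Part (b) thus follows from \eqref{mode1} and Lemma \ref{lem:random}.

In part (a), \eqref{G1} shows that, as $J\to\infty$,
\begin{equation}\label{limit}
G(d)\to\begin{cases}R^d\,\bm1_{d\ge0},&|\alpha R^N|<1,\\-R^d\,\bm1_{d<0},&|\alpha R^N|>1.\end{cases}
\end{equation}
So $u^J=\bm Gf$ converges, and we may let $J\to\infty$ in \eqref{mode1}.
\end{proof}

\begin{remark}\rm
By \eqref{limit}, the limit $\bm u^\infty$ integrates a mode forward from $y(0)$ if it grows by less than $1/|\alpha|$ over $[0,T]$. Otherwise it integrates the mode backward from the value $0$ at $t=T$. For a stable method, $\bm u^\infty$ is the time-stepping solution. In general, the expected error is $O(\Delta t^p)$ as soon as
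$$
J\ge\max\{\ell_m,\ p\log N/\log(1/\ba)\}.
$$
For $g=0$ we have $M=(p+2)\|A^{p+1}y(0)\|$, the usual smoothness requirement for A-stable methods applied to wave equations.
\end{remark}

\begin{remark}\rm
If the method is not A-stable and $N$ is large, a prescribed $\alpha$ cannot serve for all $A$. The values of $\mathcal R$ in the open right half-plane then form an open connected set with points on both sides of the unit circle. For large $N$ this set contains a solution of $\alpha R^N=1$, and $\mathcal P_\alpha$ is singular for the corresponding scalar problem. This is why $\alpha$ is random in (b).
\end{remark}

As an example, take the explicit Euler method with $g=0$, $z=3$ and $N=50$. Time-stepping multiplies this mode by $2^{50}\approx10^{15}$. Two iterations with parameters $\pm0.1$ multiply it by $2^{50}/(1-2^{100}/100)\approx-9\times10^{-14}$. The theorem also covers the periodic advection--diffusion test in \cite[Section 2]{WZZ21} in the case where the SDIRK method with $\gamma=0.2$ is unstable. The matrix there is circulant, so our estimates hold in the Euclidean norm.

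To complete this section, we show that for fixed $\ba$ the dependence on $m$ and $J$ in Theorem \ref{thm:single}(b) is sharp, even if \eqref{rot} is replaced by arbitrary parameters in $\mathbb A$.

\begin{theorem}\label{thm:lower}
Consider the explicit Euler method with $g=0$, $T=1$ and $\bm u^0=0$. There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$, $1\le J\le\log m$ and $N\ge N_0(\ba,J)$. For every probability distribution of $(\alpha_0,\dots,\alpha_{J-1})$ on $\mathbb A^J$, there are a diagonal matrix $A\in\C^{m\times m}$ with $\sigma(A)\subset\C^+$ and an initial value with $\|A^2y(0)\|_2=1$ and $\|y(0)\|_2\le2\Delta t$, such that the last time level of the $J$-th iterate of \eqref{iter} satisfies
$$
\E\|u_N^J-y(1)\|_2\ge\frac{\Delta t}{288}\sqrt{\frac{\log m}{\ba J}}.
$$
\end{theorem}

\begin{proof}
We construct a random problem whose distribution does not depend on the parameters. By Fubini's theorem, it suffices to prove the bound for fixed parameters, with the expectation taken over the problem.

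Let $x_1,\dots,x_m$ be independent copies of a complex number $x$ whose modulus is uniform on $[\ba/(4eJ),2\ba]$ and whose argument is independent and uniform. Put $w=1/x$ and $\varrho=\log|w|\ge\log2$. Let $\phi$ be the number in $[2\sqrt{\varrho/N},\,2\sqrt{\varrho/N}+2\pi/N)$ with $N\phi\equiv\arg w$ modulo $2\pi$. Define
$$
z=1-e^{\varrho/N+{\rm i}\phi},\qquad\lambda=Nz,
$$
so that $\mathcal R(z)^N=(1-z)^N=w$. We have $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$, and $|z|=2\sqrt{\varrho/N}+O(1/N)$ uniformly in $x$. Hence, for $N\ge N_0(\ba,J)$,
$$
\Re\lambda\ge0,\qquad N\log2\le|\lambda|^2\le9N\varrho\le9N|w|^{1/2}.
$$
Let $A=\mathrm{diag}(\lambda_i)$ and $y(0)=m^{-1/2}(\lambda_i^{-2})_{i=1}^m$. These data have the stated norms, and all preconditioners are almost surely invertible.

By Lemmas \ref{lem:cycle} and \ref{lem:one} with $J=1$, a step with parameter $\alpha_k$ multiplies the last entry of $u-K^{-1}f$ by $-\alpha_kw/(1-\alpha_kw)$. In each mode, therefore,
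$$
u_N^J=w\Big(1-\frac1{q(x)}\Big)y(0),\qquad q(x)=\prod_{k=0}^{J-1}\Big(1-\frac x{\alpha_k}\Big).
$$
If $|q(x)|\le1/2$, then $|w|\ge2$ gives $|u_N^J-y(1)|\ge|w||y(0)|/(4|q(x)|)$. With $\epsilon=m^{-1/4}/2$, it follows that
\begin{equation}\label{Z}
\|u_N^J-y(1)\|_2^2\ge\Big(\frac{\Delta t}{36}\Big)^2\frac1m\sum_{i=1}^mZ(x_i),\qquad
Z(x)=\frac{\bm1_{\epsilon\le|q(x)|\le1/2}}{|x|\,|q(x)|^2}.
\end{equation}

We now bound $\E Z$ from below. We have $|q(x)|>1$ for $|x|>2\ba$, and $|q(x)|\ge3/4$ for $|x|<\ba/(4eJ)$. So the set $\{|q|\le1/2\}$ lies in the range of $x$, where the density with respect to the area measure $dS$ is at least $1/(4\pi\ba|x|)$. The substitution $v=q(x)$ gives
$$
\E Z\ge\frac1{4\pi\ba}\int_{\epsilon\le|v|\le1/2}\ \sum_{q(x)=v}\frac1{|xq'(x)|^2}\ \frac{dS(v)}{|v|^2}.
$$
If $v$ is not a critical value of $q$, the partial fraction expansion of $1/(q-v)$, evaluated at $0$, reads
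$$
\frac1{1-v}=-\sum_{q(x)=v}\frac1{xq'(x)}.
$$
By the Cauchy--Schwarz inequality, the sum in the integral is at least $1/(J|1-v|^2)$. The mean of $|1-v|^{-2}$ over a circle $|v|=\text{const}<1$ is at least $1$. Thus
$$
\E Z\ge\frac{\log m}{8\ba J},\qquad\text{while}\qquad0\le Z\le\frac{16eJ\sqrt m}{\ba}.
$$
By Chebyshev's inequality, the mean in \eqref{Z} is less than $\E Z/2$ with probability at most
$$
\frac{4\max Z}{m\,\E Z}\le\frac{512eJ^2}{\sqrt m\log m}.
$$
This is at most $1/2$ for $m\ge m_0$ and $J\le\log m$. Taking square roots in \eqref{Z} completes the proof.
\end{proof}

\section{Convergence of iteration \eqref{iter} for linear multistep methods}\label{sec3}
We turn to $r$-step methods. To keep the unknowns numbered from $1$ to $N$, we now put $t_n=(n+r-1)\Delta t$ for $1-r\le n\le N$, where $t_N=T$ and $N>r$. Given starting values $y_{1-r},\dots,y_0$, the scheme is
\begin{equation}\label{lmm}
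\sum_{j=0}^ra_jy_{n-j}=\Delta t\sum_{j=0}^rb_j\big(-Ay_{n-j}+g(t_{n-j})\big),\qquad n=1,\dots,N,
\end{equation}
with $a_0=1$. Define
$$
a(\zeta)=\sum_{j=0}^ra_j\zeta^j,\qquad b(\zeta)=\sum_{j=0}^rb_j\zeta^j,\qquad\chi_z=a+zb.
$$
The nonzero characteristic roots of the scheme are the reciprocals of the nonzero zeros of $\chi_z$. The matrices in \eqref{iter} are now
$$
\mathcal K=a(B)\otimes I+\Delta t\,b(B)\otimes A,\qquad
\mathcal P_\alpha=a(C(\alpha))\otimes I+\Delta t\,b(C(\alpha))\otimes A.
$$
Thus Lemma \ref{lem:cycle} applies to each mode with $\chi=\chi_z$ and $z=\Delta t\lambda$.

\begin{assumption}\label{ass2}
The matrix $A$ is diagonalizable with $\sigma(A)\subset\C^+$. The method \eqref{lmm} has order exactly $p\ge1$ and is irreducible, that is, $a$ and $b$ have no common zero.
\end{assumption}

No root condition is imposed. Consistency and irreducibility give $a(1)=0$ and $-a'(1)=b(1)\ne0$. We need two integers that depend only on the method:
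\begin{itemize}
\item $\nu_0$ is the least integer $\ge2$ that bounds the multiplicities of the zeros of $a$ on the unit circle;
\item $\nu$ is the least integer $\ge2$ that bounds the multiplicities of the zeros on the unit circle of $b$ and of all $\chi_z$, $z\in\C^+$.
\end{itemize}
Then $\nu_0=\max\{2,\mu_0\}\le\nu\le\max\{2,r\}$.

Fix a small $z_0>0$ such that the following two statements hold for $|z|\le z_0$. First, the zeros of $\chi_z$ on the unit circle have multiplicity at most $\nu_0$. This is possible by Hurwitz's theorem. Second,
\begin{equation}\label{principal}
\chi_z(\zeta)=(1-s\zeta)q(\zeta),\qquad|s-e^{-z}|\le c|z|^{p+1},\qquad|q(1)|\ge\tfrac12|b(1)|,
\end{equation}
where the principal root $s\neq0$ and the polynomial $q$ depend continuously on $z$. This is possible because $\zeta=1$ is a simple zero of $a$ and $\chi_z(e^z)=O(z^{p+1})$.

In this section, $c$ denotes positive constants that depend only on the method, $\ba$ and $T$. For a mode, we put
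$$
H=1+\sum_{\chi_z(\zeta)=0,\ \zeta\ne0}h\big((\alpha\zeta^{-N})^J\big),\qquad
\Gamma=(1+|z|)\max_{|d|\le2N}|G(d)|.
$$
The following bound replaces the usual stability estimate.

\begin{lemma}\label{lem:multi}
There is $N_0$, depending only on the method and $\ba$, such that the following holds. If $N\ge N_0$, $J\ge1$, $\alpha\in\mathbb A$, $z\in\C^+$ and $\chi_z$ is nonzero at the sample points, then $\Gamma\le cHN^{\nu-1}$. If in addition $|z|\le z_0$, then $\Gamma\le cHN^{\nu_0-1}$.
\end{lemma}

\begin{proof}
For the first claim, let $z$ range over $\C^+$ and put $\mu=\nu$. For the second, restrict $z$ to $|z|\le z_0$ and put $\mu=\nu_0$. The closure of the family of polynomials $\psi=\chi_z/(1+|z|)$ is compact. The only added members occur in the first case and are unimodular multiples of $b$. So every member of the closure is nonzero, and its zeros on the unit circle have multiplicity at most $\mu$.

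We claim that there are $\eta,c>0$ such that, for all $\psi$ in the family and $1-\eta\le|\zeta|\le1$,
\begin{align}
|\psi(\zeta)|&\ge c\min\{1,\mathrm{dist}(\zeta,\psi^{-1}(0))\}^\mu,\label{low1}\\
|\psi'(\zeta)|&\ge c\,(1-|\zeta|)^{\mu-1}\qquad\text{if }\psi(\zeta)=0.\label{low2}
\end{align}
Otherwise there are sequences $\psi_k\to\psi_*$ and $\zeta_k\to\zeta_*$, with $|\zeta_*|=1$, that violate one of these inequalities with $c=1/k$. Let $\mu'\le\mu$ be the order of vanishing of $\psi_*$ at $\zeta_*$. By Hurwitz's theorem, exactly $\mu'$ zeros of $\psi_k$ tend to $\zeta_*$. The quotient of $\psi_k$ by the corresponding monic factor tends to a polynomial that is nonzero at $\zeta_*$. Hence \eqref{low1} holds along the sequence with a fixed $c$.

For \eqref{low2}, let $W=a'b-ab'$. At a zero of $\chi_z$ we have $b\chi_z'=W$ and $a\chi_z'=-zW$, and therefore
$$
|\psi'|=\frac{|W|}{|a|+|b|}.
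$$
If $\psi_k(\zeta_k)=0$, then $\mu'\ge1$. One of $a$ and $b$ is nonzero at $\zeta_*$, and its Wronskian with $\psi_*$ is a nonzero multiple of $W$. So $W$ vanishes at $\zeta_*$ to order exactly $\mu'-1$. For large $k$ this gives
$$
|\psi_k'(\zeta_k)|\ge c|\zeta_k-\zeta_*|^{\mu'-1}\ge c(1-|\zeta_k|)^{\mu-1}.
$$
This contradiction proves the claim.

We now evaluate \eqref{green} by residues, as is customary for the trapezoidal rule \cite{TW14}. Let $\Lambda=\log(1/\ba)$. Since $\psi$ has at most $r$ zeros, we can choose $\sigma_1\in[1/2,1]$ and $\sigma_2\in[\Lambda+2,\Lambda+3]$ at distance at least $1/(5r)$ from $-N\log|\zeta|$ for each zero $\zeta\ne0$. For $N\ge N_0$, the annulus
$$
\Omega=\{e^{-\sigma_2/N}\le|\zeta|\le e^{-\sigma_1/N}\}
$$
lies in $\{1-\eta\le|\zeta|\le1-c/N\}$, and its boundary has distance at least $c/N$ from the zeros of $\psi$. The sample points lie in its interior. The sum of the residues of
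$$
\Phi(\zeta)=\frac{\zeta^{-d-1}}{\psi(\zeta)\,(1-\alpha^J\zeta^{-L})}
$$
at the sample points is $(1+|z|)G(d)$.

For $|d|\le2N$ we have $|\zeta^{-d-1}|\le c$ on $\Omega$. Moreover, $|\alpha^J\zeta^{-L}|\le e/4$ on the outer circle and $|\alpha^J\zeta^{-L}|\ge e$ on the inner circle. Since $\mu\ge2$, \eqref{low1} gives
$$
\int_{\partial\Omega}|\Phi|\,|d\zeta|\le c+c\sum_{\psi(\zeta_j)=0}\int_{\partial\Omega}\frac{|d\zeta|}{|\zeta-\zeta_j|^\mu}\le cN^{\mu-1}.
$$
By \eqref{low2}, each zero $\zeta_j\in\Omega$ of $\psi$ is simple. By \eqref{low2} and \eqref{hprop}, the residue of $\Phi$ there has modulus at most $cN^{\mu-1}(1+h((\alpha\zeta_j^{-N})^J))$. The residue theorem completes the proof.
\end{proof}

By \eqref{errrep} and \eqref{tail}, only the last $r$ levels of $\bm u^0$ influence $\bm u^J$. They serve as starting values for the components that are integrated backward, so they must lie close to \textit{some} smooth solution of the differential equation. They need not lie close to $y$. Let $t_*=t_{N-r+1}$, and let $\varphi$ solve
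$$
\varphi'+A\varphi=g\quad\text{on }[t_*,T],\qquad\varphi(t_*)=0.
$$
We collect the $2r$ starting errors in
\begin{equation}\label{start}
\varepsilon_n=\begin{cases}y_n-y(t_n),&1-r\le n\le0,\\u_n^0-\varphi(t_n),&N-r+1\le n\le N.\end{cases}
\end{equation}
If $g$ vanishes on $[t_*,T]$, one simply takes $\bm u^0=0$.

\begin{theorem}\label{thm:multi}
Let Assumption \ref{ass2} hold and let $y\in C^{p+2}[0,T]$. Put $S=(I+A)^{\nu-\nu_0}$ and
$$
M=\tn{SA^{p+1}y}+\tn{Sy^{(p+1)}}+\tn{Sy^{(p+2)}}+\Delta t^{-p-1}\tn{S\varepsilon}.
$$
The following statements hold for $N\ge N_0$, where $N_0$ and the constants $c$ depend only on the method, $\ba$ and $T$.

{\rm(a)} If $\alpha\in\mathbb A$ and no $\chi_{\Delta t\lambda}$, $\lambda\in\sigma(A)$, has a zero of modulus $|\alpha|^{1/N}$, then $\bm u^\infty=\lim_{J\to\infty}\bm u^J$ exists and
$$
\tn{\bm u^\infty-\bm y}\le c\,\Delta t^{p+2-\nu_0}M.
$$

{\rm(b)} If $\alpha$ is random, then for every $J\ge1$ the cycle is almost surely well defined, and
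$$
\E\tn{\bm u^J-\bm y}\le c\,\ba^J\|y(t_*)\|+c\Big(1+\sqrt{\ell_m/J}\Big)\Delta t^{p+2-\nu_0}M.
$$

{\rm(c)} If $\nu_0\ge3$, then for $m=1$, $A=0$, $y=t^{p+1}$, $\varepsilon=0$ and every $\alpha\in\mathbb A$,
$$
\max_n|u_n^\infty-y(t_n)|\ge c\,\Delta t^{p+2-\nu_0}.
$$
Therefore $\bm u^\infty$ has the full order $p$ for all problems with bounded $M$ if and only if $a$ has no zero of multiplicity three or more on the unit circle.
\end{theorem}

\begin{proof}
Fix a mode as in the proof of Theorem \ref{thm:single}, and put
$$
M_\lambda=|\lambda|^{p+1}\max|y|+\max|y^{(p+1)}|+\max|y^{(p+2)}|+\Delta t^{-p-1}\max|\varepsilon_n|.
$$
For $|z|\le z_0$, let $s$ and $q$ be as in \eqref{principal}. For $|z|>z_0$, put $s=0$ and $q=\chi_z$, so that $q(1)=zb(1)$. In both cases $\chi_z=(1-s\zeta)q$ and $|q(1)|\ge c$, and the coefficients of $q/q(1)$ are bounded uniformly in $z$. We estimate the two terms in \eqref{errrep} separately.

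\textit{The defect.} Let $\tau_n=\sum_j(a_jy(t_{n-j})-\Delta t\,b_jy'(t_{n-j}))$ for $1\le n\le N$, and $\tau_n=0$ otherwise. Then
$$
(f-KY)_n=-\tau_n-\sum_{j=n}^r(a_j+zb_j)\varepsilon_{n-j}.
$$
The last sum is empty for $n>r$, so it contributes at most $c\Gamma\Delta t^{p+1}M_\lambda$ to each entry of $\bm G(f-KY)$.

Since the method has order $p$, we have $|\tau_n|\le c\Delta t^{p+1}\max|y^{(p+1)}|$. Applying this bound to $y(t)-y(t-\Delta t)$ gives $|\tau_n-\tau_{n-1}|\le c\Delta t^{p+2}\max|y^{(p+2)}|$ for $2\le n\le N$. With $(\nabla\tau)_n=\tau_n-\tau_{n-1}$ for $n\in\mathbb Z$, it follows that
\begin{equation}\label{tau}
\|\tau\|_{1}\le c\Delta t^pM_\lambda,\qquad\|\nabla\tau\|_{1}\le c\Delta t^{p+1}M_\lambda.
\end{equation}
The polynomial $\omega(\zeta)=(1-q(\zeta)/q(1))/(1-\zeta)$ has degree less than $r$ and uniformly bounded coefficients, and
$$
\frac1{\chi_z(\zeta)}=\frac1{q(1)(1-s\zeta)}+\frac{(1-\zeta)\,\omega(\zeta)}{\chi_z(\zeta)}.
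$$
Let $G_s$ be the kernel of Lemma \ref{lem:one} with $R=s$. Inserting the last identity into \eqref{green} gives
$$
G*\tau=\frac{G_s*\tau}{q(1)}+G*(\omega*\nabla\tau).
$$
The sequence $\omega*\nabla\tau$ is supported in $\{1,\dots,N+r\}$, and $|G_s(d)|\le cH$ for $|d|<N$ by \eqref{G1bound}. Hence \eqref{tau} yields
\begin{equation}\label{part1}
\|\bm G(f-KY)\|_\infty\le c\big(H\Delta t^p+\Gamma\Delta t^{p+1}\big)M_\lambda.
\end{equation}

\textit{The initial guess.} Let $v=u^0-Y$ and $n_*=N-r+1$. Since $\varphi-y$ solves the homogeneous equation,
$$
v_n=\varepsilon_n-e^{-(n-n_*)z}y(t_*),\qquad n_*\le n\le N.
$$
If $|z|\le z_0$, put $\tilde v_n=-s^{n-n_*}y(t_*)$ for $1\le n\le N$. If $|z|>z_0$, put $\tilde v=0$. In both cases
$$
|v_n-\tilde v_n|\le|\varepsilon_n|+c|z|^{p+1}|y(t_*)|\le c\Delta t^{p+1}M_\lambda,\qquad n_*\le n\le N.
$$
By \eqref{tail}, the entries of $(I-\bm GK)(v-\tilde v)$ are bounded by $c\Gamma\Delta t^{p+1}M_\lambda$.

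It remains to treat $\tilde v$ for $|z|\le z_0$. We have $C(s^{-N})\tilde v=s^{-1}\tilde v$ and $\chi_z(1/s)=0$. With $U$ as in the proof of Lemma \ref{lem:cycle}, this gives $(K+s^{-N}U)\tilde v=0$, and hence $P_{\alpha_k}\tilde v=(1-\alpha_ks^N)K\tilde v$. Averaging $P_{\alpha_k}^{-1}K\tilde v$ over $k$, we find $\bm GK\tilde v=\tilde v/(1-(\alpha s^N)^J)$. That is,
\begin{equation}\label{eig}
((I-\bm GK)\tilde v)_n=s^{r-1}F_n\,y(t_*),
\end{equation}
with $F_n$ from Lemma \ref{lem:one} for $R=s$. Here $\kappa\le cN|z|^{p+1}$ by \eqref{principal}. So \eqref{Fbound} gives
\begin{equation}\label{part2}
\|(I-\bm GK)v\|_\infty\le c|\alpha|^J|y(t_*)|+c\big(H\Delta t^p+\Gamma\Delta t^{p+1}\big)M_\lambda.
\end{equation}

\textit{Proof of {\rm(a)} and {\rm(b)}.} If $|z|>z_0$, then $N\le T|\lambda|/z_0$. Also $|1+\lambda|\ge\max\{1,|\lambda|\}$. Thus Lemma \ref{lem:multi} gives $\Gamma\le cHN^{\nu_0-1}|1+\lambda|^{\nu-\nu_0}$ for every mode. Adding \eqref{part1} and \eqref{part2}, we arrive at
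\begin{equation}\label{mode2}
\max_n|u_n^J-y(t_n)|\le c|\alpha|^J|y(t_*)|+cH\Delta t^{p+2-\nu_0}|1+\lambda|^{\nu-\nu_0}M_\lambda.
\end{equation}
The numbers $|1+\lambda|^{\nu-\nu_0}M_\lambda$ form a vector of Euclidean norm at most $M$. In each mode, $H-1$ is a sum of at most $r$ terms $h((\alpha w)^J)$ with $w$ independent of $\alpha$. Part (b) follows from $r$ applications of Lemma \ref{lem:random}.

Under the hypothesis of (a), \eqref{green} is a Riemann sum that tends to the Laurent coefficient $G_\infty(d)$ of $1/\chi_z$ on the circle $|\zeta|=|\alpha|^{1/N}$. So $u^J$ converges by Lemma \ref{lem:cycle}. Since $H\to1$, the bound follows from \eqref{mode2}.

\textit{Proof of {\rm(c)}.} Here $z=0$, $s=1$ and $\tau_n=\beta\Delta t^{p+1}$ for $1\le n\le N$, with a constant $\beta\ne0$. We have $v=\tilde v$ on the last $r$ levels, and \eqref{eig} tends to zero as $J\to\infty$. Choose $\eta>0$ such that $a$ has no zeros in $1-\eta<|\zeta|<1$. For large $N$, part (a) applies and the $G_\infty(d)$ are the Laurent coefficients of $1/a$ in this annulus. The error $e_n=u_n^\infty-y(t_n)$ equals $-\beta\Delta t^{p+1}\sum_{l=1}^NG_\infty(n-l)$, so
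$$
e_{n+1}-e_n=-\beta\Delta t^{p+1}\big(G_\infty(n)-G_\infty(n-N)\big),\qquad1\le n<N.
$$
By partial fractions, $G_\infty(d)$ is bounded for $d\le0$, and
$$
G_\infty(d)=d^{\nu_0-1}\sum_j\gamma_j\zeta_j^{-d}+O(d^{\nu_0-2})\qquad\text{as }d\to\infty.
$$
Here the $\zeta_j$ are the distinct zeros of $a$ of multiplicity $\nu_0$ on the unit circle, and $\gamma_j\ne0$. The mean of $|\sum_j\gamma_j\zeta_j^{-d}|^2$ over $N/2\le d<N$ tends to $\sum_j|\gamma_j|^2>0$. Hence $\max_n|e_n|\ge c\Delta t^{p+1}N^{\nu_0-1}$ for large $N$.
\end{proof}

\begin{remark}\rm
The data in \eqref{start} are cheap to compute. Take $r-1$ steps of a Radau IIA method of order at least $p$, once from $y(0)$ at $t=0$ and once from $0$ at $t=t_*$. This method is A-stable and satisfies \eqref{nondeg}. Applying \eqref{local} to $y$ and to $\varphi=y-e^{-(t-t_*)A}y(t_*)$ gives
$$
\Delta t^{-p-1}\tn{S\varepsilon}\le c\sum_{j=0}^{p+1}\tn{SA^{p+1-j}y^{(j)}}.
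$$
\end{remark}

We close this section with three examples. In each of them the spectrum may lie anywhere in $\C^+$, and there is no restriction on $\Delta t\,|\lambda|$.

\textit{BDF methods of every order.} Here $b$ is constant and $a$ is a multiple of $\sum_{j=1}^r(1-\zeta)^j/j$. The derivative $\chi_z'$ is a multiple of $\sum_{j=0}^{r-1}(1-\zeta)^j$, whose zeros are simple. Hence $\nu=\nu_0=2$ and $S=I$, and Theorem \ref{thm:multi} gives order $r$ for every $r$. As time-stepping schemes, these methods are not A-stable for $r\ge3$ and not zero-stable for $r\ge7$.

\textit{A divergent explicit method.} The polynomials $a=(1-\zeta)(1+5\zeta)$ and $b=4\zeta+2\zeta^2$ define the explicit two-step method of order three. Because of its root $-5$, it is the standard example of a consistent method that diverges \cite[Section III.3]{HNW93}. Since $r=2$, we have $\nu=\nu_0=2$, and Theorem \ref{thm:multi} gives order three.

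\textit{Methods of maximal order.} Let $x_i$ and $w_i$ be the nodes and weights of the $r$-point Gauss rule on $[-1,1]$, and define the method by
$$
\frac{a(\zeta)}{b(\zeta)}=(1-\zeta)\sum_{i=1}^r\frac{w_i}{(1+\zeta)-x_i(1-\zeta)}.
$$
The corresponding integral equals $-\log\zeta$, and the quadrature error is of exact order $(1-\zeta)^{2r+1}$. So the method has order $2r$. The sum has $r$ distinct negative poles with positive residues, and hence $r-1$ simple negative zeros. All zeros of $a$ are therefore simple, and $\nu_0=2$. Theorem \ref{thm:multi} gives order $2r$ when $M$ is bounded, whereas a zero-stable $r$-step method has order at most $r+2$ \cite{D56}.

\section{Conclusion and discussion}\label{sec4}
We studied the block $\alpha$-circulant iteration as a method for the differential equation itself. For smooth solutions of diagonalizable linear problems, rotating the parameter removes the need for a stable time-integrator. The RK methods of Assumption \ref{ass1} keep their classical order without a step size restriction. For irreducible multistep methods, all that remains of the root condition is the absence of roots of multiplicity three or more on the unit circle. With a random parameter, the cost of dropping stability is at most of order $\log m$ iterations, and Theorem \ref{thm:lower} shows that this cost occurs. There is no conflict with the classical equivalence theorems, because $\bm u^\infty$ is in general not the solution of the recurrence with the given starting values.

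Three limitations should be kept in mind. The first is the norm. As in \cite{WZZ21}, we work in the eigenvector basis, and passing to the Euclidean norm costs the condition number of $V$. Some restriction of this kind is necessary. For the upwind matrix with an inflow boundary, the explicit Euler method with Courant number $3/2$ has $\mathcal R(\Delta t\lambda)=-1/2$ at the only eigenvalue. After a tiny perturbation that makes the matrix diagonalizable, $\bm u^\infty$ is therefore the time-stepping solution, which violates the CFL condition.

The second is the cost. Applying $\mathcal P_\alpha^{-1}$ requires spatial solves even if the integrator is explicit, and for unstable integrators some of these systems can be indefinite or nearly singular. The practical gain lies in the multistep case, where any order is available with one shifted system per time level and iteration. By Lemma \ref{lem:cycle}, the $J$ applications of the preconditioner can also be done simultaneously, as in \cite{KMZ23}.

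The third is that the analysis assumes exact arithmetic and exact spatial solves. Lemmas \ref{lem:one} and \ref{lem:multi} bound the effect of perturbations of $\bm f$ on $\bm u^J$, but we have not analyzed rounding errors inside a cycle.

\end{document}
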